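# Sharp Stability of Sparse Distribution Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Pad, Salehi, Celis, Thiran and Unser proved that, for $0<\alpha<2$, the function $\mathbf u\mapsto\|\mathbf A^\top\mathbf u\|_\alpha^\alpha$ determines an $m\times n$ dictionary $\mathbf A$ with non-parallel columns, up to the signs and the order of those columns. Their theorem requires exact values in every direction. We determine how much of the dictionary is identified when the values carry an error $\varepsilon$ in Gaussian root mean square. For normalized dictionaries and $m,n\ge2$, the worst-case error in transport distance is
$$\min\Big\{\sqrt{\min(m,\,1+\log n)}\;(n\varepsilon^2)^{1/(2\alpha+1)},\ \ \varepsilon^{2/(m+2\alpha)}\Big\},$$
up to factors that depend on $\alpha$ alone. The upper bound needs no separation between the columns, and the competing dictionary may have any number of columns. The lower bound matches it in all three parameters, including the logarithm. We deduce a stability estimate for polynomially many random directions and a finite-sample guarantee for minimizers of the cost function of sparse distribution tomography.

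## 1. Introduction

Consider observations
$$\boldsymbol y=\mathbf A\boldsymbol x, \tag{1}$$
where $\mathbf A$ is an unknown $m\times n$ matrix and $\boldsymbol x$ has independent symmetric $\alpha$-stable (S$\alpha$S) entries of unit dispersion, with $0<\alpha<2$. Each projection $\mathbf u^\top\boldsymbol y$ is again S$\alpha$S, and its dispersion is
$$F_{\mathbf A}(\mathbf u)=\|\mathbf A^\top\mathbf u\|_\alpha^\alpha .$$

Sparse distribution tomography (Pad et al., 2017) learns $\mathbf A$ by fitting these dispersions. It rests on Theorem 1 of that paper: if the columns of $\mathbf A$ are pairwise linearly independent, then every $m\times n$ matrix $\mathbf B$ with $F_{\mathbf B}=F_{\mathbf A}$ is a signed column permutation of $\mathbf A$. Data, however, give only approximate dispersions in finitely many directions, and that theorem says nothing about a matrix that fits them well.

**Prior work:** Exact uniqueness extends to all even measures on the sphere (Kanter, 1973; Neyman, 1984). Koldobskii (1987) proved a related qualitative continuity theorem. Hölder estimates for inverting the cosine transform and similar transforms come from convex geometry (Bourgain & Lindenstrauss, 1988; Hug & Schneider, 2002; Kiderlen, 2008). Their exponents tend to zero as $m$ grows, and their constants depend on $m$.

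The closest results concern neural networks. For $\alpha=1$, Zhou et al. (2021) assume separated columns and a residual $\varepsilon$ below a threshold that depends on the separation. When all columns of $\mathbf A$ have norm $1/n$, they show that each lies within angle $O(n^{5/3}\varepsilon^{2/3})$ of a column of $\mathbf B$. They also give an example that attains the exponent $2/3$. Davidson & Dym (2025) obtain the same optimal exponent for sums of ReLUs over multisets of bounded size, without separation but with an unspecified constant. Liu (2025) recovers separated directions of general ridge functions from queries with inverse-polynomial noise. Amir et al. (2023) study exact identification from finitely many values.

A parallel literature compares the Wasserstein distance with its sliced versions (Niles-Weed & Shkrob, 2026; Zighem, 2026). There one observes a whole distribution in each direction, whereas here one observes a single number. To our knowledge, the optimal joint dependence on the dimension, the number of columns and the residual has not been determined for any $\alpha$.

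**Main contributions:** We replace the uniqueness theorem by a stability theorem with the following properties:

1. it holds for every $\alpha\in(0,2)$, with no condition on the separation of the columns and no bound on the number of columns of $\mathbf B$;
2. it is optimal simultaneously in $m$, $n$ and $\varepsilon$, up to a factor that depends only on $\alpha$;
3. it yields guarantees from polynomially many directions and observations.

The last item addresses the question of Pad et al. (2017, Section 5) on how the accuracy of their estimator depends on the sample size and the dimension.

**Organization:** Section 2 defines the distances and states the problem. Section 3 presents the stability theorem and its converse. Section 4 treats finitely many directions and observations, and Section 5 lists open questions. The longer proofs are in the appendices.

## 2. Preliminaries and problem formulation

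Throughout, $m\ge2$, $\alpha\in(0,2)$ and
$$\beta=\alpha+\tfrac12 .$$
The letters $C,c$ denote positive constants that depend only on $\alpha$ and may change from line to line. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. A *dictionary* is a real matrix with $m$ rows and finitely many columns.

### 2.1. The distance between two dictionaries

A column $\mathbf a_j$ of $\mathbf A$ has *weight* $w_j=\|\mathbf a_j\|^\alpha$, and $\mathbf A$ has *mass* $|\mathbf A|=\sum_jw_j$. We write $w'_l$ for the weights of the columns $\mathbf b_l$ of $\mathbf B$. Zero columns are ignored. Let $\rho(\mathbf a,\mathbf b)\in[0,1]$ be the sine of the angle between $\mathbf a$ and $\mathbf b$. It is a metric on lines through the origin, because
$$\rho(\mathbf a,\mathbf b)=\|X(\mathbf a)-X(\mathbf b)\|,\qquad X(\mathbf a)=\frac{\mathbf a\mathbf a^\top}{\sqrt2\,\|\mathbf a\|^2}. \tag{2}$$

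Splitting a column into parallel columns of the same total weight does not change $F_{\mathbf A}$. Without a separation hypothesis, we must therefore allow columns to be matched fractionally. A *plan* is an array $\pi(j,l)\ge0$ with row sums at most $w_j$ and column sums at most $w'_l$. Its total is denoted by $|\pi|$. Define
$$W(\mathbf A,\mathbf B)^\alpha=\min_\pi\Big\{\sum_{j,l}\pi(j,l)\,\rho(\mathbf a_j,\mathbf b_l)^\alpha+\big(|\mathbf A|-|\pi|\big)+\big(|\mathbf B|-|\pi|\big)\Big\}. \tag{3}$$

This is the Wasserstein distance of order $\alpha$ between the spectral measures of the two models, after both are padded to the same large mass at an extra point at distance $1$ from every line. Hence $W^{\min(\alpha,1)}$ satisfies the triangle inequality. Taking $|\pi|=\min(|\mathbf A|,|\mathbf B|)$ shows that $W\le1$ when both masses are at most $1$.

### 2.2. Problem formulation

The algorithm of Pad et al. draws standard Gaussian directions. Accordingly, let $\|f\|_\gamma^2=\mathbb E f(\boldsymbol u)^2$ with $\boldsymbol u\sim\mathcal N(0,\mathbf I_m)$, and define the *residual*
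$$\Delta(\mathbf A,\mathbf B)=\|F_{\mathbf A}-F_{\mathbf B}\|_\gamma .$$
Multiplying both dictionaries by $t>0$ multiplies $W$ by $t$, and multiplies $\Delta$ and the masses by $t^\alpha$. So there is no loss in assuming that the masses are at most $1$. The problem is to find how large $W$ can be when $\Delta\le\varepsilon$.

## 3. Stable identification for S$\alpha$S signals

### 3.1. The stability theorem

Put $\kappa=\min\{m,\,1+\log n\}$ and
$$\Phi(m,n,\varepsilon)=\min\Big\{\sqrt\kappa\,(n\varepsilon^2)^{1/(2\alpha+1)},\ \varepsilon^{2/(m+2\alpha)}\Big\}. \tag{4}$$
Our main result is proved in Appendix A.

**Theorem 1** *Let $\mathbf A$ be a dictionary with at most $n$ columns, and let $\mathbf B$ be any dictionary. If $|\mathbf A|,|\mathbf B|\le1$ and $\Delta(\mathbf A,\mathbf B)\le\varepsilon$, then*
$$W(\mathbf A,\mathbf B)\le C\,\Phi(m,n,\varepsilon).$$

When the columns are separated, the fractional matching becomes a permutation.

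**Corollary 1** *In Theorem 1, let $\mathbf A$ and $\mathbf B$ both be $m\times n$. Suppose that $\|\mathbf a_j\|\ge\nu>0$ for all $j$ and that $\rho(\mathbf a_i,\mathbf a_j)\ge\tau$ for $i\ne j$, where $0<\tau\le1$. If $\Phi=\Phi(m,n,\varepsilon)\le c\,\nu\tau$, then, after a signed permutation of the columns of $\mathbf B$,*
$$\sum_{j=1}^n\|\mathbf a_j\|^\alpha\left\|\frac{\mathbf a_j}{\|\mathbf a_j\|}-\frac{\mathbf b_j}{\|\mathbf b_j\|}\right\|^\alpha+\tau^\alpha\sum_{j=1}^n\Big|\|\mathbf a_j\|^\alpha-\|\mathbf b_j\|^\alpha\Big|\le C\,\Phi^\alpha .$$

*Proof:* Call a pair $(j,l)$ *near* if $\rho(\mathbf a_j,\mathbf b_l)<\tau/2$, and let $\pi^\circ$ be the restriction of an optimal plan to near pairs. By (3), both $|\mathbf A|-|\pi^\circ|$ and $|\mathbf B|-|\pi^\circ|$ are at most $\eta=(2W/\tau)^\alpha$. For small $c$, Theorem 1 gives $\eta\le\nu^\alpha/2$. Row $j$ of $\pi^\circ$ therefore has sum at least $w_j/2>0$.

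Each of the $n$ columns of $\mathbf B$ is near at most one column of $\mathbf A$. So the near pairs form a bijection, which we take to be the identity. It follows that
$$\sum_jw_j\,\rho(\mathbf a_j,\mathbf b_j)^\alpha\le2W^\alpha,\qquad\sum_j|w_j-w'_j|\le2\eta .$$
Finally, two unit vectors with nonnegative inner product are at distance at most $\sqrt2\rho$. □

**Remark 1** *After rescaling, the case $\varepsilon=0$ of Corollary 1 is Theorem 1 of Pad et al. (2017).*

**Remark 2** *For $\alpha=1$, Theorem 1 gives $W\le C\sqrt\kappa\,n^{1/3}\varepsilon^{2/3}$. This controls an average over the columns, whereas Zhou et al. (2021) control each column. By (3), however, $w_j\min_l\rho(\mathbf a_j,\mathbf b_l)\le W$. For columns of norm $1/n$, we thus obtain the angle $O(\sqrt\kappa\,n^{4/3}\varepsilon^{2/3})$ for each column. This improves their $O(n^{5/3}\varepsilon^{2/3})$ and removes both the separation hypothesis and the threshold.*

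### 3.2. Optimality

No part of (4) can be improved, even if $\mathbf B$ also has at most $n$ columns. The construction is in Appendix B.

**Theorem 2** *For all $m,n\ge2$ and $0<\varepsilon\le1$, there are dictionaries $\mathbf A,\mathbf B$ of mass at most $1$, each with at most $n$ columns that are pairwise linearly independent, such that*
$$\Delta(\mathbf A,\mathbf B)\le\varepsilon\qquad\text{and}\qquad W(\mathbf A,\mathbf B)\ge c\,\Phi(m,n,\varepsilon).$$

**Remark 3** *By Theorem 1, a residual of order $n^{-1/2}(\delta/\sqrt\kappa)^{\alpha+1/2}$ guarantees accuracy $\delta$. This is inverse-polynomial in $n$ and $1/\delta$, uniformly in the dimension. Theorem 2 shows that this precision is necessary until $n$ is so large that the second term of (4) takes over. Beyond that point, bounding the number of columns no longer helps.*

## 4. Finite-sample results

Let $\mathcal D$ be the set of $m\times n$ matrices of mass at most $1$. Let $\boldsymbol u_1,\dots,\boldsymbol u_L$ be independent $\mathcal N(0,\mathbf I_m)$ vectors. Fix $0<p<1/2$ and put $\Lambda=\log(4mnL/p)$.

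### 4.1. Finitely many directions

To cover additive and multiplicative errors together, define
$$R_L(\mathbf A,\mathbf B)=\frac1L\sum_{\ell=1}^L\min\Big\{\big(F_{\mathbf A}(\boldsymbol u_\ell)-F_{\mathbf B}(\boldsymbol u_\ell)\big)^2,\ \Lambda^\alpha\Big|\log\frac{F_{\mathbf A}(\boldsymbol u_\ell)}{F_{\mathbf B}(\boldsymbol u_\ell)}\Big|\Big\}.$$
The second entry of the minimum is read as $+\infty$ if either dispersion vanishes. The next theorem is proved in Appendix C.

**Theorem 3** *With probability at least $1-p$, simultaneously for all $\mathbf A,\mathbf B\in\mathcal D$,*
$$W(\mathbf A,\mathbf B)\le C\sqrt\kappa\,\Big(nR_L(\mathbf A,\mathbf B)+\frac{mn^2\Lambda^{1+\alpha}}L\Big)^{1/(2\alpha+1)}.$$

**Remark 4** *For $\alpha=1$ and $n\ge2$, some additive term is unavoidable, by an observation of Amir et al. (2023). If $\mathbf a$ is orthogonal to none of the directions and $\mathbf b$ is small, then $[\mathbf a+\mathbf b,\ \mathbf a-\mathbf b]$ and $[\mathbf a+2\mathbf b,\ \mathbf a-2\mathbf b]$ have the same $L$ dispersions.*

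### 4.2. Estimated dispersions

Let $\boldsymbol y_1,\dots,\boldsymbol y_K$ be independent observations from (1), independent of the directions, and suppose that $\alpha$ is known. The cost function of Pad et al. (2017) is
$$\mathcal E(\mathbf B)=\frac1{\alpha L}\sum_{\ell=1}^L\big|\log F_{\mathbf B}(\boldsymbol u_\ell)-\log\widehat F(\boldsymbol u_\ell)\big|,$$
where
$$\log\widehat F(\mathbf u)=\frac\alpha K\sum_{k=1}^K\log|\mathbf u^\top\boldsymbol y_k|-\alpha\,\mathbb E\log|x|$$
and $x$ is an S$\alpha$S variable of unit dispersion.

**Corollary 2** *Let $\mathbf A\in\mathcal D$ be nonzero. With probability at least $1-2p$, every $\widehat{\mathbf A}\in\mathcal D$ with $\mathcal E(\widehat{\mathbf A})\le\mathcal E(\mathbf A)$ satisfies*
$$W(\mathbf A,\widehat{\mathbf A})\le C\sqrt\kappa\,\Big(\frac{n\Lambda^\alpha}{\sqrt{pK}}+\frac{mn^2\Lambda^{1+\alpha}}L\Big)^{1/(2\alpha+1)}.$$
*In particular, this holds for every minimizer of $\mathcal E$ over $\mathcal D$.*

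*Proof:* For fixed $\mathbf u$, the variable $\mathbf u^\top\boldsymbol y$ has the law of $F_{\mathbf A}(\mathbf u)^{1/\alpha}x$. Almost surely $F_{\mathbf A}(\boldsymbol u_\ell)>0$ for all $\ell$. Given the directions, each $\log\widehat F(\boldsymbol u_\ell)-\log F_{\mathbf A}(\boldsymbol u_\ell)$ is therefore an average of $K$ independent centered copies of $\alpha\log|x|$.

These copies have finite variance, since $x$ has a bounded density and polynomial tails. Hence $\mathbb E\,\mathcal E(\mathbf A)^2\le C/K$, and $\mathcal E(\mathbf A)\le C/\sqrt{pK}$ with probability at least $1-p$. The triangle inequality gives $R_L(\mathbf A,\widehat{\mathbf A})\le2\alpha\Lambda^\alpha\mathcal E(\mathbf A)$. Now apply Theorem 3. □

Thus, up to logarithms, $K\approx n^2$ observations and $L\approx mn^2$ directions suffice for any fixed accuracy and confidence, however overcomplete or coherent the dictionary is.

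## 5. Summary and future work

We have found the modulus of continuity of the map $F_{\mathbf A}\mapsto\mathbf A$, up to factors that depend only on $\alpha$. The uniqueness theorem behind sparse distribution tomography is the case of zero residual.

Optimality is claimed only for Theorem 1. The best dependence on $K$ and $L$ in Section 4 is left open. Corollary 2 assumes that $\alpha$ and a bound on the mass are known, and it does not show that gradient descent reaches a minimizer. It would also be useful to determine how the constants degenerate as $\alpha\to2$, where identifiability is lost.

## A. Proof of Theorem 1

We may assume $\varepsilon>0$, since the case $\varepsilon=0$ follows by taking a limit. We treat the two terms of (4) in turn.

### A.1. The bound that depends on the number of columns

Using (2), put $x_j=X(\mathbf a_j)$ and $y_l=X(\mathbf b_l)$. Define measures on $\mathbb R^{m\times m}$ by
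$$\Gamma_{\mathbf A}=\sum_jw_j\delta_{x_j},\qquad\Gamma_{\mathbf B}=\sum_lw'_l\delta_{y_l},\qquad\mu=\Gamma_{\mathbf A}-\Gamma_{\mathbf B}.$$
Let $\mathcal X$ be the set of the $x_j$. If $\mathbf A=0$, let it consist of one arbitrary point in the range of $X$. Write $d(y)$ for the distance from $y$ to $\mathcal X$. Let $p_\sigma$ be the density of $\sigma G$, where $G$ is an $m\times m$ matrix of independent standard Gaussians, and set
$$H(\sigma)=\iint e^{-\|x-y\|^2/(4\sigma^2)}\,d\mu(x)\,d\mu(y).$$

The proof has three steps. The residual controls $H$, the quantity $H$ controls $\|\mu*p_\sigma\|_{L^1}$, and these norms at dyadic scales control $W$. The first step uses the standard Hermite expansion of a ridge function.

**Lemma 1** *We have $\big||\mathbf A|-|\mathbf B|\big|\le C\varepsilon$. For each $s\in(0,1/2]$, there is $\sigma\in[s/\sqrt2,s]$ with $H(\sigma)\le Cs^{-2\beta}\varepsilon^2$.*

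*Proof:* Let $g\sim\mathcal N(0,1)$ and $e_\alpha=\mathbb E|g|^\alpha$. Differentiate the identity $\mathbb E|\sqrt t\,g|^\alpha=e_\alpha t^{\alpha/2}$ a total of $k$ times at $t=1$, using the heat equation for the density of $\sqrt t\,g$. This gives
$$\mathbb E\big[|g|^\alpha\mathrm{He}_{2k}(g)\big]=e_\alpha\prod_{i=0}^{k-1}(\alpha-2i),$$
where $\mathrm{He}_k$ is the monic Hermite polynomial. The odd coefficients vanish.

For unit vectors $\theta,\theta'$, we have $\mathbb E[\mathrm{He}_i(\theta^\top\boldsymbol u)\mathrm{He}_k(\theta'^\top\boldsymbol u)]=\delta_{ik}\,k!\,(\theta^\top\theta')^k$. Represent each atom of $\mu$ by a unit vector $\theta$ on the corresponding line. Then
$$\Delta(\mathbf A,\mathbf B)^2=\sum_{k\ge0}b_kM_k,\qquad b_k=\frac{e_\alpha^2}{(2k)!}\prod_{i=0}^{k-1}(\alpha-2i)^2,\qquad M_k=\Big\|\int\theta^{\otimes2k}d\mu\Big\|^2.$$
Every $b_k$ is positive, and
$$\frac{b_{k+1}}{b_k}=\frac{(2k-\alpha)^2}{(2k+1)(2k+2)}=1-\frac{\beta+1}k+O(k^{-2}).$$
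Hence $b_k\ge c(k+1)^{-\beta-1}$. The first claim follows from $M_0=(|\mathbf A|-|\mathbf B|)^2$.

With $t=1/(4\sigma^2)$, the identity $\rho(\theta,\theta')^2=1-(\theta^\top\theta')^2$ gives
$$H(\sigma)=\sum_{k\ge0}e^{-t}\frac{t^k}{k!}M_k .$$
Put $\lambda=1/(4s^2)\ge1$. Since $\beta<5/2$, for $k\ge3$ we have
$$\int_\lambda^{2\lambda}e^{-t}\frac{t^k}{k!}\,dt\le(2\lambda)^{\beta+1}\frac{\Gamma(k-\beta)}{k!}\le C\lambda^{\beta+1}b_k .$$
For $k\le2$, the integral is at most $1$, so the final bound holds as well. The average of $H$ over $t\in[\lambda,2\lambda]$ is thus at most $C\lambda^\beta\varepsilon^2$, and some $t$ in this interval does at least as well as the average. □

The second step uses the comparison between trace and Hilbert–Schmidt norms when one of two positive operators has low rank (cf. Coles et al., 2019). It also uses a regularized projection to test for the support, as in De Vito et al. (2014).

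**Lemma 2** *Let $D(\sigma)=2\sqrt{nH(\sigma)}+\big||\mathbf A|-|\mathbf B|\big|$. For all $\sigma,r>0$,*
$$\|\mu*p_\sigma\|_{L^1}\le D(\sigma),\qquad\Gamma_{\mathbf B}\{y:d(y)>r\}\le2D(\sigma)+4n\,e^{-r^2/(4\sigma^2)}.$$

*Proof:* The functions $\psi_x=\sqrt{p_\sigma(\cdot-x)}$ are unit vectors of $L^2(\mathbb R^{m\times m})$, and
$$\langle\psi_x,\psi_y\rangle^2=e^{-\|x-y\|^2/(4\sigma^2)}.$$
The finite-rank self-adjoint operator $T=\int\psi_x\otimes\psi_x\,d\mu(x)$ has trace $|\mathbf A|-|\mathbf B|$ and squared Hilbert–Schmidt norm $H(\sigma)$.

Now $T$ is an operator of rank at most $n$ minus a positive semidefinite operator. So it has at most $n$ positive eigenvalues, and their sum is at most $\sqrt{nH(\sigma)}$. The trace norm of $T$ is twice this sum minus $\operatorname{tr}T$, and is therefore at most $D(\sigma)$. Consequently, every operator $Q$ of norm at most $1$ satisfies
$$\Big|\int\langle\psi_x,Q\psi_x\rangle\,d\mu(x)\Big|=|\operatorname{tr}(QT)|\le D(\sigma). \tag{5}$$
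Taking $Q$ to be multiplication by the sign of $\mu*p_\sigma$ proves the first claim.

For the second claim, put
$$S=\sum_{x\in\mathcal X}\psi_x\otimes\psi_x,\qquad\eta=2n\,e^{-r^2/(4\sigma^2)},\qquad Q=\eta(S+\eta I)^{-1},$$
and let $q(y)=\langle\psi_y,Q\psi_y\rangle\in[0,1]$. For $x\in\mathcal X$, the inequality $S\succeq\psi_x\otimes\psi_x$ gives $q(x)\le\eta/(1+\eta)\le\eta$. If $d(y)>r$, the inequality $Q\succeq I-S/\eta$ gives $q(y)\ge1/2$. By (5),
$$\tfrac12\,\Gamma_{\mathbf B}\{d>r\}\le\int q\,d\Gamma_{\mathbf B}\le\int q\,d\Gamma_{\mathbf A}+D(\sigma)\le\eta+D(\sigma).\qquad\square$$

The third step alternately blurs the two measures and matches their common mass. This is a form of maximal coupling (Griffeath, 1975). Zighem (2026) uses the same scheme to bound Wasserstein distances.

**Lemma 3** *Let $0<\sigma_0<\dots<\sigma_I$ and $t_i=\|\mu*p_{\sigma_i}\|_{L^1}$. There is a plan $\pi=\pi_0+\dots+\pi_I$, with all $\pi_i\ge0$, such that*
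$$|\pi_i|\le t_{i-1}\quad(1\le i\le I),\qquad|\mathbf A|+|\mathbf B|-2|\pi|=t_I,$$
*and such that, for every seminorm $N$ on $\mathbb R^{m\times m}$ and every $i$,*
$$\sum_{j,l}\pi_i(j,l)\,N(x_j-y_l)^{20}\le C\sigma_i^{20}\,\mathbb E N(G)^{20}. \tag{6}$$

*Proof:* Start with $f_{0j}=w_jp_{\sigma_0}(\cdot-x_j)$ and $g_{0l}=w'_lp_{\sigma_0}(\cdot-y_l)$. At level $i$, let $f_i=\sum_jf_{ij}$, $g_i=\sum_lg_{il}$ and $h_i=\min(f_i,g_i)$. With the convention $0/0=0$, define
$$\pi_i(j,l)=\int h_i\,\frac{f_{ij}}{f_i}\,\frac{g_{il}}{g_i}\,dz .$$
The remainders are $f_{ij}(1-h_i/f_i)$ and $g_{il}(1-h_i/g_i)$. For $i<I$, convolve them with the centered Gaussian of variance $\sigma_{i+1}^2-\sigma_i^2$ per coordinate to obtain $f_{i+1,j}$ and $g_{i+1,l}$. By induction,
$$f_i-g_i=\mu*p_{\sigma_i},\qquad0\le f_{ij}\le w_jp_{\sigma_i}(\cdot-x_j),\qquad0\le g_{il}\le w'_lp_{\sigma_i}(\cdot-y_l). \tag{7}$$

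The row and column sums of $\pi_i$ are exactly the masses removed at level $i$, so $\pi$ is a plan. The total mass of the remainders after level $i$ is $\int(f_i+g_i-2h_i)=t_i$. This proves the first two claims.

For (6), insert
$$N(x_j-y_l)^{20}\le2^{20}\big(N(z-x_j)^{20}+N(z-y_l)^{20}\big)$$
into the integral defining $\pi_i(j,l)$. In the first term, sum over $l$ and use $h_i\le f_i$ and (7). The second term is symmetric. □

We now combine the lemmas. Let $s=(n\varepsilon^2)^{1/(2\beta)}$, so that $\sqrt n\,\varepsilon=s^\beta$. The goal is
$$W(\mathbf A,\mathbf B)\le C\sqrt\kappa\,s. \tag{8}$$
Since $W\le1$, we may assume $s\le1/2$. Let $I$ be the largest integer with $2^Is\le1/2$, so that $2^{-I}<4s$. For $0\le i\le I$, Lemma 1 gives $\sigma_i\in[2^is/\sqrt2,\,2^is]$ with
$$D(\sigma_i)\le C\sqrt n\,\varepsilon\,(2^is)^{-\beta}+C\varepsilon\le C2^{-\beta i}. \tag{9}$$

The $\sigma_i$ increase strictly. Take the plan of Lemma 3. By Lemma 2 and (9), it satisfies $|\pi_i|\le C2^{-\beta i}$ for $i\ge1$, and trivially $|\pi_0|\le1$. Its unmatched mass is at most $C2^{-\beta I}\le Cs^\beta\le Cs^\alpha$.

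Suppose that a seminorm $N$ satisfies $\mathbb EN(G)^{20}\le C\kappa^{10}$. Hölder's inequality and (6) give
$$\sum_{j,l}\pi(j,l)N(x_j-y_l)^\alpha\le C\sum_{i=0}^I2^{-\beta i(1-\alpha/20)}(2^is\sqrt\kappa)^\alpha\le C(s\sqrt\kappa)^\alpha, \tag{10}$$
because $\alpha-\beta+\alpha\beta/20\le-1/4$. It remains to choose $N$. We use the standard Gaussian estimates
$$\mathbb E\|G\|_{\rm op}^{20}\le Cm^{10},\qquad\mathbb E\max_{k\le M}|g_k|^{20}\le C(1+\log M)^{10},$$
the second of which holds for standard Gaussians $g_k$ with any dependence (Vershynin, 2018).

*Case $\kappa=m$.* Take $N=\sqrt2\,\|\cdot\|_{\rm op}$. The matrix $x_j-y_l$ has rank at most two, so $\|x_j-y_l\|\le N(x_j-y_l)$. Thus (10) proves (8).

*Case $\kappa=1+\log n$.* Take
$$N(z)=\max_{x\ne x'\in\mathcal X}\frac{|\langle z,x-x'\rangle|}{\|x-x'\|},$$
with $N=0$ if $\mathcal X$ is a single point. Then $N\le\|\cdot\|$, with equality on differences of points of $\mathcal X$. Comparing $y_l$ with its nearest point in $\mathcal X$ gives
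$$\|x_j-y_l\|\le N(x_j-y_l)+2d(y_l).$$
In view of (10), it suffices to bound $\int d^\alpha\,d\Gamma_{\mathbf B}$.

Let $r_i=2\sigma_i\sqrt{\kappa+\beta i}$. Lemma 2 and (9) give $\Gamma_{\mathbf B}\{d>r_i\}\le C2^{-\beta i}$. Since $d(y_l)\le1$,
$$\int d^\alpha\,d\Gamma_{\mathbf B}\le r_0^\alpha+C\sum_{i=1}^Ir_i^\alpha2^{-\beta i}+C2^{-\beta I}\le C(s\sqrt\kappa)^\alpha\sum_{i\ge0}(1+i)^{\alpha/2}2^{-i/2}.$$
The last series converges, which completes the proof of (8).

### A.2. Two approximation lemmas

The next two lemmas serve both for the second term of (4) and for Theorem 2.

**Lemma 4** *Let $\theta$ be a unit vector, $R>0$, and $k\ge3$ an integer. For $\mathbf v\perp\theta$ with $\|\mathbf v\|\le R$, one can write*
$$|(\theta+\mathbf v)^\top\mathbf u|^\alpha=P_{\mathbf v}(\mathbf u)+E_{\mathbf v}(\mathbf u),\qquad\|E_{\mathbf v}\|_\gamma\le C(R/\sqrt k)^\beta,$$
*where $P_{\mathbf v}(\mathbf u)$ is, for each $\mathbf u$, a polynomial in $\mathbf v$ of degree less than $k$.*

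*Proof:* There is $c_0>0$, depending only on $\alpha$, with $|t|^\alpha=c_0\int_0^\infty(1-\cos\omega t)\,\omega^{-1-\alpha}d\omega$. For $\Omega>0$, split $|t|^\alpha=g(t)+h(t)$, where
$$g(t)=c_0\int_0^\Omega\frac{1-\cos\omega t}{\omega^{1+\alpha}}\,d\omega+\frac{c_0\Omega^{-\alpha}}\alpha,\qquad h(t)=-c_0\int_\Omega^\infty\frac{\cos\omega t}{\omega^{1+\alpha}}\,d\omega .$$
The function $g$ is smooth. Since $2k-2\beta>1$, Plancherel's theorem gives
$$\|h\|_{L^2(\mathbb R)}\le C\Omega^{-\beta},\qquad\|g^{(k)}\|_{L^2(\mathbb R)}\le C\Omega^{k-\beta},$$
with $C$ independent of $k$.

Put $t=\theta^\top\mathbf u$, $\zeta=\mathbf v^\top\mathbf u$ and $P_{\mathbf v}(\mathbf u)=\sum_{i<k}g^{(i)}(t)\,\zeta^i/i!$. For fixed $\zeta$, Taylor's formula with integral remainder bounds the $L^2(dt)$ norm of $|t+\zeta|^\alpha-P_{\mathbf v}$ by
$$C\Omega^{-\beta}\big(1+|\Omega\zeta|^k/k!\big).$$
For Gaussian $\boldsymbol u$, the variables $t$ and $\zeta$ are independent, the density of $t$ is at most $1$, and $\mathbb E\zeta^{2k}\le(2R^2)^kk!$. Using $k!\ge(k/e)^k$, we obtain
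$$\|E_{\mathbf v}\|_\gamma\le C\Omega^{-\beta}\big(1+(2eR^2\Omega^2/k)^{k/2}\big).$$
Choose $\Omega^2=k/(2eR^2)$. □

The following is a version of the vertex argument of discrepancy theory (Beck & Fiala, 1981).

**Lemma 5** *Let $h_1,\dots,h_M$ be vectors of norm at most $\eta$ in a Hilbert space, and let $V_0\subseteq\mathbb R^M$ be a subspace of codimension at most $M/4$. Then some $\xi\in V_0\cap[-1,1]^M$ has at least $M/2$ coordinates of modulus one and satisfies $\|\sum_j\xi_jh_j\|\le2\eta\sqrt M$.*

*Proof:* The Gram matrix has trace at most $M\eta^2$, so at most $M/4$ of its eigenvalues exceed $4\eta^2$. Intersect $V_0$ with the span of the remaining eigenvectors. The resulting space $V$ has dimension at least $M/2$. A vertex $\xi$ of the polytope $V\cap[-1,1]^M$ has at least $\dim V$ coordinates of modulus one. Moreover, $\|\sum_j\xi_jh_j\|^2\le4\eta^2\|\xi\|^2\le4\eta^2M$. □

### A.3. The bound that does not depend on the number of columns

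We reduce the number of columns of $\mathbf A$ and then apply (8). The reduction removes a fixed fraction of the columns at a time, in the spirit of Matoušek (1996).

Let $r=192\,\varepsilon^{2/(m+2\alpha)}$. We must show that $W\le Cr$, and may assume $r\le1/2$. Take a maximal $r$-separated subset of the unit sphere. The open balls of radius $r/2$ around its points are disjoint and lie in the shell between the radii $1\pm r/2$. Comparing volumes shows that this net has at most $2m(3/r)^{m-1}$ points.

Assign each column of $\mathbf A$ to a net point $\theta_j$ within distance $r$ of its direction. Then
$$\mathbf a_j=q_j^{1/\alpha}(\theta_j+\mathbf v_j),\qquad\mathbf v_j\perp\theta_j,\quad\|\mathbf v_j\|\le2r,\quad\sum_jq_j\le1 .$$
We will change only the coefficients $q_j$. Call a change $(z_j)$ *admissible* if, for every net point $\theta$,
$$\sum_{j:\,\theta_j=\theta}z_j\,\varphi(\mathbf v_j)=0$$
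for all polynomials $\varphi$ of degree at most $m$ on $\theta^\perp$ and for $\varphi(\mathbf v)=\|\theta+\mathbf v\|^\alpha$. These polynomials form a space of dimension $\binom{2m-1}m\le4^{m-1}$. The number of linear conditions is therefore at most
$$4m(12/r)^{m-1}\le(96/r)^{m-1}=:Q .$$

An admissible change preserves $\sum_jq_j$ and the mass assigned to each net point. By Lemma 4 with $k=m+1$, it changes $F_{\mathbf A}$ by $\sum_jz_jE_j$, where
$$\|E_j\|_\gamma\le\eta:=C(r/\sqrt m)^\beta .$$

Suppose that $M>8Q$ coefficients are currently positive. The $\lceil M/2\rceil$ smallest of them are each at most $2/M$. Apply Lemma 5 to the corresponding vectors $q_jE_j$, taking for $V_0$ the space of those $\xi$ for which $(q_j\xi_j)$ is admissible. After replacing $\xi$ by $-\xi$ if necessary, at least $M/8$ coordinates equal $-1$.

Replace these $\lceil M/2\rceil$ coefficients by $q_j(1+\xi_j)\ge0$. At most $7M/8$ coefficients remain positive, and the function changes by at most $4\eta/\sqrt M$ in the norm $\|\cdot\|_\gamma$.

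Repeat until at most $8Q$ columns remain, and call the result $\mathbf A'$. Summing a geometric series gives $\Delta(\mathbf A,\mathbf A')\le C\eta/\sqrt Q$. Since the mass assigned to each net point is unchanged, $|\mathbf A'|=|\mathbf A|$ and $W(\mathbf A,\mathbf A')\le4r$. Applying (8) to $\mathbf A'$ and $\mathbf B$ yields
$$W(\mathbf A',\mathbf B)\le C\sqrt m\,(Q\varepsilon^2+\eta^2)^{1/(2\beta)}.$$

Because $m+2\alpha=m-1+2\beta$, the choice of $r$ gives $Q\varepsilon^2\le2^{1-m}r^{2\beta}$. The sequence $\sqrt m\,2^{(1-m)/(2\beta)}$ is bounded, and $\sqrt m\,\eta^{1/\beta}\le Cr$. Hence $W(\mathbf A',\mathbf B)\le Cr$. The triangle inequality for $W^{\min(\alpha,1)}$ completes the proof of Theorem 1. □

## B. Proof of Theorem 2

Put $\delta=\Phi(m,n,\varepsilon)/70\le1/70$. By (4),
$$\delta^{2\beta}\le\kappa^\beta n\varepsilon^2,\qquad\delta^{2\beta}(70\delta)^{m-1}\le\varepsilon^2. \tag{11}$$

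We use two elementary facts. First, a ball of radius $R$ in $\mathbb R^d$ contains a $t$-separated set of at least $(R/t)^d$ points, by a volume comparison. Second, if $\theta$ is a unit vector and $\mathbf v,\mathbf v'\perp\theta$ have norm at most $1$, then
$$\rho(\theta+\mathbf v,\theta+\mathbf v')\ge\tfrac12\|\mathbf v-\mathbf v'\|,\qquad\rho(\theta,\theta+\mathbf v)\le\|\mathbf v\|. \tag{12}$$
For the first inequality, the parallelogram spanned by the two vectors has area at least $\|\mathbf v-\mathbf v'\|$, and the product of their lengths is at most $2$.

**Choice of the vectors for $n\ge16$.** Let
$$d=\min\{m-1,\lfloor\log_{16}n\rfloor\},\qquad J=\min\big\{\lfloor n/16^d\rfloor,\ \lceil(70\delta)^{1-m}\rceil\big\},\qquad M=16^dJ .$$
Then $d\ge1$, $d\ge c\kappa$ and
$$\min\{n/2,\ (70\delta)^{1-m}\}\le M\le n. \tag{13}$$

The two facts provide unit vectors $\theta_1,\dots,\theta_J$ at mutual $\rho$-distance at least $35\delta$. In each $\theta_i^\perp$, fix a subspace of dimension $d$, and choose in it $16^d$ points $\mathbf v$ that are $\delta$-separated and have norm at most $16\delta$. Call the resulting vectors $\theta_i+\mathbf v$ the $i$th *cluster*. List the vectors of all clusters as $\mathbf z_1,\dots,\mathbf z_M$. By (12), their mutual $\rho$-distances are at least $\delta/2$ within a cluster and at least $3\delta$ between clusters.

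Let $V_0\subseteq\mathbb R^M$ consist of the coefficient vectors that, on each cluster, annihilate all polynomials in $\mathbf v$ of degree at most $d+1$. Its codimension is at most
$$J\binom{2d+1}d\le4^dJ\le M/4 .$$
Apply Lemma 4 on each cluster with $R=16\delta$ and $k=d+2$, and then apply Lemma 5 to the remainders. We obtain $\xi\in[-1,1]^M$ with $\sum_j|\xi_j|\ge M/2$ and
$$\Big\|\frac1M\sum_j\xi_j|\mathbf z_j^\top\mathbf u|^\alpha\Big\|_\gamma^2\le\frac{C\delta^{2\beta}}{\kappa^\beta M}\le C\varepsilon^2. \tag{14}$$
The last step uses (11), (13) and $\kappa\ge1$.

**Choice of the vectors for $2\le n<16$.** Take $M=4$, $\mathbf z_j=\mathbf e_1+(j-1)\delta\,\mathbf e_2$ and $\xi=(1,-3,3,-1)/3$. These vectors are also at mutual $\rho$-distance at least $\delta/2$, and $\sum_j|\xi_j|\ge M/2$. The coefficients annihilate quadratic polynomials. Lemma 4 with $k=3$ therefore bounds the left side of (14) by $C\delta^{2\beta}$. This is at most $C\varepsilon^2$ by (11), since $n$ and $\kappa$ are bounded.

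**The dictionaries.** In both cases, put the column $(|\xi_j|/(2M))^{1/\alpha}\mathbf z_j$ into $\mathbf A$ if $\xi_j>0$ and into $\mathbf B$ if $\xi_j<0$. Each dictionary has at most $n$ columns, and they are pairwise linearly independent. Since $1\le\|\mathbf z_j\|^\alpha\le2$,
$$\tfrac14\le|\mathbf A|+|\mathbf B|\le1 .$$
The estimates above give $\Delta(\mathbf A,\mathbf B)\le C\varepsilon$. On the other hand, the cost of any plan is at least
$$(\delta/2)^\alpha|\pi|+|\mathbf A|+|\mathbf B|-2|\pi|\ \ge\ (\delta/2)^\alpha\,\frac{|\mathbf A|+|\mathbf B|}2\ \ge\ c\,\delta^\alpha .$$
Multiplying both dictionaries by a small constant makes $\Delta\le\varepsilon$ and keeps $W\ge c\,\Phi$. □

## C. Proof of Theorem 3

Write $\|f\|_L^2=L^{-1}\sum_\ell f(\boldsymbol u_\ell)^2$. By (8), it suffices to show that, with probability at least $1-p$,
$$\Delta(\mathbf A,\mathbf B)^2\le C\Big(R_L(\mathbf A,\mathbf B)+\frac{mn\Lambda^{1+\alpha}}L\Big)\qquad\text{for all }\mathbf A,\mathbf B\in\mathcal D. \tag{15}$$

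**Truncation.** Let $T=(8\Lambda)^{\alpha/2}$ and $\bar F_{\mathbf A}=\min(F_{\mathbf A},T)$. The variable $F_{\mathbf A}(\boldsymbol u)$ is a convex combination of $0$ and of variables $|g|^\alpha$ with $g$ standard Gaussian. The function $t\mapsto\exp(t^{2/\alpha}/4)$ is convex on $[0,\infty)$, so Jensen's inequality gives
$$\mathbb E\exp\big(F_{\mathbf A}^{2/\alpha}/4\big)\le\sqrt2 .$$
Thus $\mathbb EF_{\mathbf A}^4\le C$ and $\mathbb P(F_{\mathbf A}>T)\le\sqrt2\,e^{-2\Lambda}$. By the Cauchy–Schwarz inequality,
$$\|F_{\mathbf A}-\bar F_{\mathbf A}\|_\gamma^2\le Ce^{-\Lambda}\le C/L. \tag{16}$$

**Discretization.** Let $\eta=e^{-\Lambda/\min(\alpha,1)}$. The set $\mathcal D$ lies in the unit ball of the norm $\max_j\|\mathbf a_j\|$. It therefore has an $\eta$-net $\mathcal D_0\subseteq\mathcal D$ with at most $(3/\eta)^{mn}\le e^{Cmn\Lambda}$ elements. If $\mathbf A_0\in\mathcal D_0$ is within $\eta$ of $\mathbf A$, then
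$$|\bar F_{\mathbf A}(\mathbf u)-\bar F_{\mathbf A_0}(\mathbf u)|\le2n\,e^{-\Lambda}\|\mathbf u\|^\alpha .$$
We have $\mathbb E\|\boldsymbol u\|^{2\alpha}\le3m^2$. By Markov's inequality, $L^{-1}\sum_\ell\|\boldsymbol u_\ell\|^{2\alpha}\le6m^2/p$ with probability at least $1-p/2$. On this event, for all $\mathbf A\in\mathcal D$,
$$\|\bar F_{\mathbf A}-\bar F_{\mathbf A_0}\|_\gamma+\|\bar F_{\mathbf A}-\bar F_{\mathbf A_0}\|_L\le C/L. \tag{17}$$

**Concentration.** For $\mathbf A_0,\mathbf B_0\in\mathcal D_0$, the variable $Z=(\bar F_{\mathbf A_0}(\boldsymbol u)-\bar F_{\mathbf B_0}(\boldsymbol u))^2$ lies in $[0,T^2]$. By the multiplicative Chernoff bound, its empirical mean is below $\mathbb EZ/2$ with probability at most $\exp(-L\,\mathbb EZ/(8T^2))$. Take a union bound over the pairs with $\mathbb EZ>8T^2L^{-1}\log(2|\mathcal D_0|^2/p)$. With probability at least $1-p/2$, all pairs in $\mathcal D_0$ then satisfy
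$$\|\bar F_{\mathbf A_0}-\bar F_{\mathbf B_0}\|_\gamma^2\le2\|\bar F_{\mathbf A_0}-\bar F_{\mathbf B_0}\|_L^2+\frac{Cmn\Lambda^{1+\alpha}}L. \tag{18}$$

Combining (16), (17) and (18), we obtain, for all $\mathbf A,\mathbf B\in\mathcal D$,
$$\Delta(\mathbf A,\mathbf B)^2\le C\|\bar F_{\mathbf A}-\bar F_{\mathbf B}\|_L^2+\frac{Cmn\Lambda^{1+\alpha}}L .$$
Finally, $|\bar F_{\mathbf A}-\bar F_{\mathbf B}|$ is at most each of $|F_{\mathbf A}-F_{\mathbf B}|$, $T$ and $T|\log F_{\mathbf A}-\log F_{\mathbf B}|$. The last bound holds because $t\mapsto\min(e^t,T)$ is $T$-Lipschitz. Hence $\|\bar F_{\mathbf A}-\bar F_{\mathbf B}\|_L^2\le CR_L(\mathbf A,\mathbf B)$, which proves (15). □
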